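# Error Bound and Critical Schatten Exponent of Polynomial-Time Heavy-Tailed Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

In every norm, the mean of a distribution with finite covariance can be estimated with sub-Gaussian dependence on the confidence level. The known estimators for general norms are inefficient, and the known efficient estimators rely on Euclidean geometry. This paper determines which matrix norms admit an efficient estimator. We give a polynomial-time estimator that attains the Gaussian rate, up to a universal constant, in the nuclear norm and in every Schatten $p$-norm with $1\le p\le2$. We then show, under the hypergraphic planted clique conjecture, that for $p>2$ every polynomial-time estimator for $d\times d$ matrices loses a factor $d^{1/4-1/(2p)-o(1)}$. Both results extend to all unitarily invariant norms, where one explicit parameter decides whether efficiency costs a polynomial factor.

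## 1 Introduction

Mean estimation is a basic step in most learning algorithms. When the data have only two finite moments, the sample mean is accurate on average but unreliable at high confidence.

Robust estimators remove this weakness. Let $X_1,\dots,X_n$ be i.i.d. with mean $\mu$, and fix any norm. There is an estimator whose error, with probability $1-\delta$, is at most a constant times
$$
\mathcal E_n(\delta):=R_n+\sigma\sqrt{\frac{\log(1/\delta)}{n}}. \tag{1}
$$
Here $R_n$ is the expected error of the sample mean, and $\sigma^2$ is the largest variance in a direction of unit dual norm. Lugosi and Mendelson (2019) proved this with an additional Gaussian width term, and Depersin and Lecué (2022b) proved it without that term. Neither estimator is known to be computable in polynomial time.

Hopkins (2020) gave a polynomial-time estimator for the Euclidean norm. Cherapanamjeri et al. (2019) and Depersin and Lecué (2022a) made it faster. For covariance estimation in the operator norm, Cherapanamjeri et al. (2020) obtained an efficient estimator that loses a polynomial factor in the dimension. To our knowledge, whether (1) can be attained efficiently has been open for every Schatten norm other than the Frobenius norm. This includes the nuclear norm, which measures trace distance and controls the progress of optimizers that orthogonalize their gradients.

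We prove three results.

- **Schatten norms with $p\le 2$ are easy** (Theorem 3.2). A polynomial-time estimator, which does not know the covariance $\Sigma$, achieves
$$
\|\hat\mu-\mu\|_p\le C\,\mathcal E_n(\delta)\le C'\,\frac{\mathbb E\|G\|_p+\sigma\sqrt{\log(1/\delta)}}{\sqrt n},\qquad G\sim N(0,\Sigma).
$$
It also tolerates adversarial corruption.

- **Schatten norms with $p>2$ are hard** (Corollary 4.1). Under the hypergraphic planted clique conjecture, polynomial time costs a factor $d^{1/4-1/(2p)-o(1)}$, even for uncorrupted i.i.d. data.

- **One parameter classifies all unitarily invariant norms** (Theorems 3.3 and 4.1). Let $\varphi(s)$ be the norm of a rank-$s$ orthogonal projection, and put
$$
\kappa:=\max_{1\le s\le t\le d}\frac{\varphi(s)/\sqrt s}{\varphi(t)/\sqrt t}. \tag{2}
$$
The cost of polynomial time is at most $C\kappa\log^4(2d)$. Under the conjecture, it is at least $\sqrt\kappa\,d^{-o(1)}$.

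## 2 Preliminaries

### 2.1 Notation and definitions

We work in a finite-dimensional real inner product space with a norm $\|\cdot\|$ and dual unit ball $\mathbb B^\circ$. For a positive semidefinite (PSD) operator $M$, let $|X|_M:=\langle X,MX\rangle^{1/2}$. The operator $U\otimes U$ maps $X$ to $\langle U,X\rangle U$. Universal constants are denoted by $C$ and $C'$.

For matrices, $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, and $\|X\|_p$ is the $\ell_p$ norm of the singular values. The cases $p=1,2,\infty$ are the nuclear, Frobenius and operator norms. A norm on $\mathbb R^{d\times d}$ is *unitarily invariant* if it depends only on the singular values. We write $\ell:=1+\lfloor\log_2d\rfloor$.

For a distribution with mean $\mu$ and covariance operator $\Sigma$, define
$$
R_n:=\mathbb E\Big\|\frac1n\sum_{i=1}^nX_i-\mu\Big\|,\qquad
\sigma^2:=\max_{U\in\mathbb B^\circ}\langle U,\Sigma U\rangle,\qquad
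g:=\mathbb E_{G\sim N(0,\Sigma)}\|G\|.
$$

Fix a sufficiently small constant $c_0>0$. An estimator has *overhead* $\alpha\ge1$ if
$$
\mathbb P\big(\|\hat\mu-\mu\|>\alpha\,\mathcal E_n(\delta)\big)\le\delta
$$
for every such distribution whenever $\log 2\le\log(1/\delta)\le c_0n$. The estimator is given $\delta$.

*Polynomial time* means polynomial in $n$, the dimension and the description of the norm. Real arithmetic, elementary functions, and Gaussian and uniform sampling have unit cost.

**Definition 2.1.** Let $K\ge1$. A *$K$-relaxation* of the norm is a compact convex set $\mathcal K$ of PSD operators with two properties.

- **(R1)** For every $U\in\mathbb B^\circ$, some $M\in\mathcal K$ satisfies $U\otimes U\preceq M$.
- **(R2)** If $(G,\Gamma)$ is centered and jointly Gaussian with $\operatorname{Cov}\Gamma\in\mathcal K$, then $\mathbb E\langle G,\Gamma\rangle\le K\,\mathbb E\|G\|$.

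**Algorithm 1.** The inputs are the sample, a relaxation $\mathcal K$, and an integer $k\le n$.

1. Form $k$ disjoint blocks of $m=\lfloor n/k\rfloor$ observations, with means $Z_1,\dots,Z_k$. Set all weights $w_j=1$.
2. While $\sum_jw_j\ge0.9k$:
   - Set $\mu_w=\sum_jw_jZ_j/\sum_jw_j$.
   - Find $M\in\mathcal K$ for which $v:=\sum_jw_j|Z_j-\mu_w|_M^2$ is at least half its maximum over $\mathcal K$.
   - Record $(\mu_w,v)$, and leave the loop if $v=0$.
   - With $\tau_j=|Z_j-\mu_w|_M^2$, replace each $w_j$ by $w_j(1-\tau_j/\max_{i:w_i>0}\tau_i)$.
3. Return the recorded mean with the smallest $v$.

Each update sets a positive weight to zero, so there are at most $k$ passes.

### 2.2 Assumptions

**Assumption 2.1.** The observations are i.i.d. with mean $\mu$ and finite covariance. An adversary may then inspect them and replace at most $n_{\rm bad}$ of them.

The second assumption is used only for lower bounds. It is the hypergraphic planted clique conjecture (Zhang and Xia, 2018; Luo and Zhang, 2020), stated for nonuniform tests.

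**Assumption 2.2.** Fix any $q\ge3$ and $0<\beta<1/2$. Under $H_0$, each $q$-subset of $V$ vertices is a hyperedge independently with probability $1/2$. Under $H_1$, a uniformly random set of $\lceil V^\beta\rceil$ vertices is also made a clique. No randomized polynomial-time test with polynomial-size advice has both error probabilities tending to zero along an infinite sequence of $V$.

## 3 Analysis of the estimator's error

Throughout this section, $\delta\le1/2$ and
$$
k:=\lceil7200\log(1/\delta)+120\,n_{\rm bad}\rceil\le n.
$$
The three theorems are proved in Appendix B.

### 3.1 Norms with a relaxation

**Theorem 3.1.** Under Assumption 2.1, Algorithm 1 with a $K$-relaxation satisfies, with probability at least $1-\delta$,
$$
\|\hat\mu-\mu\|\le CK\sqrt{\log(2K)}\left(R_n+\sigma\sqrt{\frac{\log(1/\delta)+n_{\rm bad}}n}\right).
$$
Moreover, $R_n\le Kg/\sqrt n$.

It remains to find relaxations with small $K$ over which linear functions can be optimized efficiently.

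### 3.2 Schatten norms with $p\le2$

**Theorem 3.2.** Consider a norm $\|X\|=\sum_i\|L_iX\|_{p_i}$, where the $L_i$ are given linear maps into matrix spaces and $1\le p_i\le2$. Under Assumption 2.1, a polynomial-time estimator satisfies, with probability at least $1-\delta$,
$$
\|\hat\mu-\mu\|\le C\left(R_n+\sigma\sqrt{\frac{\log(1/\delta)+n_{\rm bad}}n}\right)
\le C'\,\frac{g+\sigma\sqrt{\log(1/\delta)+n_{\rm bad}}}{\sqrt n}.
$$

Besides the Schatten norms with $p\le2$, this class contains group norms and sums of nuclear norms of tensor unfoldings.

**Interpretation of the rate.** For $n_{\rm bad}=0$ and $\delta\le1/4$, the last bound is optimal up to a constant, even for Gaussian data with known covariance (Depersin and Lecué, 2022b).

Two efficient approaches were previously available in the nuclear norm. The metric median of means gives the rate $g\sqrt{\log(1/\delta)/n}$. Alternatively, one can run a Euclidean estimator and use $\|X\|_1\le\sqrt d\|X\|_2$.

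Both guarantees can be polynomially loose at once. Let $\Sigma=I+d\,E_{11}\otimes E_{11}$, where $E_{11}$ is a matrix unit, and let $\log(1/\delta)=d^2$. The two guarantees are of order $d^{5/2}/\sqrt n$ and $d^2/\sqrt n$. Theorem 3.2 gives $d^{3/2}/\sqrt n$.

**Interpretation in terms of batch size.** The theorem removes the confidence factor from the width term in the batch size of orthogonalized gradient descent.

**Corollary 3.1.** Suppose $f(W_0)-\inf f\le\Delta$ and, for all $W$ and $H$,
$$
f(W+H)\le f(W)+\langle\nabla f(W),H\rangle+\tfrac L2\|H\|_\infty^2 .
$$
Suppose unbiased stochastic gradients have nuclear-norm parameters at most $g$ and $\sigma$ at every point. Let $T=\lceil4L\Delta/\varepsilon^2\rceil$ and $\eta=\varepsilon/(2L)$. At each step, apply Theorem 3.2 to a fresh batch of size
$$
b\ge C\left(\frac{g^2+\sigma^2\log(T/\delta)}{\varepsilon^2}+\log(T/\delta)\right),
$$
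and set $W_{t+1}=W_t-\eta O_t$, where $O_t$ is the polar factor of the estimate. Then $\frac1T\sum_{t<T}\|\nabla f(W_t)\|_1\le\varepsilon$ with probability at least $1-\delta$.

*Proof.* By a union bound, all estimates $\hat G_t$ have nuclear-norm error at most $\varepsilon/8$. We use the duality step of Pethick et al. (2025) and Sato et al. (2025). Since $\|O_t\|_\infty\le1$ and $\langle\hat G_t,O_t\rangle=\|\hat G_t\|_1$, we have $\langle\nabla f(W_t),O_t\rangle\ge\|\nabla f(W_t)\|_1-\varepsilon/4$. Summing the smoothness inequality bounds the average gradient norm by $\Delta/(\eta T)+\varepsilon/4+L\eta/2\le\varepsilon$. ∎

### 3.3 General unitarily invariant norms

**Theorem 3.3.** For every unitarily invariant norm on $\mathbb R^{d\times d}$, given $\varphi(1),\dots,\varphi(d)$, there is a polynomial-time estimator with overhead $C\kappa\ell^4$.

## 4 Analysis of the critical exponent

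### 4.1 Lower bound on the overhead

Consider a sequence of unitarily invariant norms on $\mathbb R^{d\times d}$ that can be evaluated in polynomial time. Let $\kappa_d$ be given by (2).

**Theorem 4.1.** Suppose Assumption 2.2 holds. If a polynomial-time estimator, possibly randomized, has overhead $\alpha_d$, then for every $\xi>0$ and all sufficiently large $d$,
$$
\alpha_d\ge\sqrt{\kappa_d}\,d^{-\xi}.
$$
This remains true if $g/\sqrt n$ is added to the benchmark (1).

The proof is in Appendix C. It converts a hypergraph with a planted clique into a mean-zero sample. Most observations share a hidden rank-one shift, which a small fraction of outliers cancels. The same sample can also arise, as a rare event, from a nearly Gaussian distribution whose mean is essentially that shift. A high-confidence estimator must succeed on this event, so it detects the clique.

### 4.2 Location of the threshold

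**Corollary 4.1.** Suppose Assumption 2.2 holds.

1. For fixed $p\in[1,\infty]$, constant overhead is attainable in polynomial time in the Schatten $p$-norm if and only if $p\le2$. For $p>2$, the overhead is at least $d^{1/4-1/(2p)-o(1)}$.
2. For a sequence of norms as in Section 4.1, overhead $d^{o(1)}$ is attainable in polynomial time if and only if $\kappa_d=d^{o(1)}$.

*Proof.* The Schatten $p$-norm has $\varphi(s)=s^{1/p}$, so $\kappa_d=d^{\max\{0,\,1/2-1/p\}}$. Apply Theorems 3.2, 3.3 and 4.1. ∎

**Table 1.** Polynomial-time overhead. The nonconstant lower bounds use Assumption 2.2.

| Norm | Lower bound | Upper bound |
|---|---|---|
| Schatten $p$, $1\le p\le2$ | $1$ | $C$ |
| Schatten $p$, $2<p<\infty$ | $d^{1/4-1/(2p)-o(1)}$ | $Cd^{1/2-1/p}\ell^4$ |
| Operator | $d^{1/4-o(1)}$ | $Cd^{1/2}\ell^4$ |
| Sum of the top $r$ singular values | $(d/r)^{1/4}d^{-o(1)}$ | $C(d/r)^{1/2}\ell^4$ |

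## 5 Related Works

The closest precedent for our upper bound is Hopkins (2020), who controlled a semidefinite relaxation on block means through a Grothendieck-type inequality and bounded differences. Diakonikolas et al. (2020) and Hopkins et al. (2020) showed that filtering block means attains the Euclidean rate, using minimax arguments like the one in Lemma B.2.

Steinhardt et al. (2018) developed filtering in general norms, given a relaxation of the variance problem, with applications to $\ell_p$ norms. Naor et al. (2014) made the noncommutative Grothendieck inequality algorithmic, and our nuclear-norm relaxation has their row and column constraints. Bhattiprolu et al. (2021) related quadratic maximization over general convex bodies to type and cotype.

Our upper bound combines these methods with the noncommutative Khintchine inequality. The truncation in Lemma B.1 is a classical route to Grothendieck inequalities; see Pisier (2012). Aden-Ali et al. (2026) study heavy-tailed estimation in vector $\ell_p$ norms, and we claim no priority for that special case.

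On the hardness side, Hopkins and Li (2019) studied barriers for adversarially robust estimation. Cherapanamjeri et al. (2020) gave low-degree evidence of a barrier for median-of-means approaches to covariance estimation. Theorem 4.1 concerns general matrix means and applies to every efficient estimator on i.i.d. data.

Our reduction turns bits into Gaussians as in Ma and Wu (2015) and Brennan et al. (2018). Rotating a planted indicator into a centered, imbalanced mixture is an idea of Brennan and Bresler (2020). We use a sparse random rotation, which needs no partite promise on the clique, and follow it with a change of measure.

## 6 Conclusion

The Gaussian rate is attainable in polynomial time in all Schatten norms with $p\le2$. Under the hypergraphic planted clique conjecture, $p=2$ is the exact threshold, and $\kappa$ determines which unitarily invariant norms incur a polynomial loss.

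Three limitations remain. First, the lower bounds are conditional. Second, on the hard side we only locate the overhead between roughly $\sqrt\kappa$ and $\kappa$. Third, the algorithm solves convex programs over $d^2\times d^2$ matrices, so it is far from linear time.

## Appendix A. Tools Used in the Proofs

We use symmetrization, contraction, the bounded-differences inequality, the minimax theorem, and the following known facts.

**(T1) Noncommutative Khintchine inequality** (Lust-Piquard and Pisier, 1991; Pisier and Xu, 2003). There is a universal $K_0$ with the following property. For $1\le p\le2$, finitely many real matrices $W_l$, and independent standard normals $\gamma_l$, there is a splitting $W_l=W_l'+W_l''$ with
$$
\Big\|\Big(\sum_lW_l'W_l'^\top\Big)^{1/2}\Big\|_p+\Big\|\Big(\sum_lW_l''^\top W_l''\Big)^{1/2}\Big\|_p\le K_0\,\mathbb E\Big\|\sum_l\gamma_lW_l\Big\|_p .
$$
This form follows from the usual Rademacher form by Kahane's inequality and comparison of signs with Gaussians.

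**(T2) Gaussian matrices.** A centered Gaussian $d\times d$ matrix with $\mathbb E\Gamma\Gamma^\top\preceq c^2I$ and $\mathbb E\Gamma^\top\Gamma\preceq c^2I$ satisfies $\mathbb E\|\Gamma\|_\infty^2\le2c^2(1+\log 2d)$ (Tropp, 2015). A standard Gaussian $D\times D$ matrix satisfies $\mathbb E\|G\|_\infty\le2\sqrt D$. In every norm, centered Gaussians satisfy $(\mathbb E\|G\|^2)^{1/2}\le C\,\mathbb E\|G\|$.

**(T3) Matrix Bernstein inequality** (Tropp, 2015). If $B$ is $n\times n$ with i.i.d. Bernoulli$(\rho)$ entries, then
$$
\mathbb P(\|B-\mathbb EB\|_\infty\ge x)\le2n\exp\Big(-\frac{x^2}{2\rho n+2x/3}\Big).
$$

**(T4) Unitarily invariant norms.** Such a norm is nondecreasing in each singular value. Averaging over permutations of the top $s$ singular values $x_1\ge\dots\ge x_s$ of $X$ gives
$$
x_1+\dots+x_s\le s\|X\|/\varphi(s).
$$
Consequently $\varphi(s)$ is nondecreasing, $\varphi(s)/s$ is nonincreasing, and $1\le\kappa\le\sqrt d$.

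We also use three elementary observations.

- **(O1)** If $U\in\mathbb B^\circ$ is random, then $\mathbb E[U\otimes U]\preceq M$ for some $M\in\mathcal K$. This follows from (R1), because the PSD operators dominated by a member of $\mathcal K$ form a compact convex set.
- **(O2)** Property (R2) also holds when $\operatorname{Cov}\Gamma\preceq M\in\mathcal K$. To see this, add an independent Gaussian to $\Gamma$.
- **(O3)** Suppose $(G,\Gamma)$ is centered Gaussian and $\operatorname{Cov}\Gamma=TMT^*$. Then we may write $\Gamma=T\tilde\Gamma$, with $\tilde\Gamma\sim N(0,M)$ jointly Gaussian with $G$. Draw $\tilde\Gamma$ from its conditional law given $T\tilde\Gamma=\Gamma$.

## Appendix B. Proofs of the Upper Bounds

Put $K':=4K\sqrt{\log(2K)}$.

**Lemma B.1.** For a $K$-relaxation and any vectors $Y_1,\dots,Y_k$,
$$
\Omega:=\max_{M\in\mathcal K}\sum_j|Y_j|_M\le K'\Omega_0,\qquad\text{where }\ \Omega_0:=\max_{U\in\mathbb B^\circ}\sum_j|\langle Y_j,U\rangle| .
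$$

*Proof.* Let $M$ attain $\Omega$, and let $\Gamma\sim N(0,M)$. Set $\gamma_j=\langle Y_j,\Gamma\rangle/|Y_j|_M$, with $\gamma_j=0$ if the denominator vanishes. For $G=\sum_j\gamma_jY_j$, property (R2) gives
$$
\Omega=\mathbb E\langle G,\Gamma\rangle\le K\,\mathbb E\|G\|.
$$

Let $u=2\sqrt{\log(2K)}$. Write $\gamma_j=\gamma_j'+\gamma_j''$, where $\gamma_j'$ is $\gamma_j$ clipped to $[-u,u]$. Then $\|\sum_j\gamma_j'Y_j\|\le u\Omega_0$, and
$$
\mathbb E(\gamma_j'')^2\le\frac2{\sqrt{2\pi}}\int_0^\infty x^2e^{-(x+u)^2/2}dx\le e^{-u^2/2}=\frac1{4K^2}.
$$

Choose a random $U\in\mathbb B^\circ$ that attains the norm of $\sum_j\gamma_j''Y_j$. By Cauchy–Schwarz and (O1),
$$
\mathbb E\Big\|\sum_j\gamma_j''Y_j\Big\|\le\frac1{2K}\sum_j\big(\mathbb E\langle Y_j,U\rangle^2\big)^{1/2}\le\frac\Omega{2K}.
$$
Hence $\Omega\le Ku\Omega_0+\Omega/2$. ∎

**Lemma B.2.** Let $r>0$ satisfy $r\ge120K'(\sigma/\sqrt m+8R_n)$. With probability at least $1-\delta$, there is a set $\mathcal I$ containing all but at most $k/20$ blocks such that
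$$
\sum_{j\in\mathcal I}|Z_j-\mu|_M^2\le\frac{kr^2}{20}\qquad\text{for every }M\in\mathcal K. \tag{3}
$$

*Proof.* Let $Y_j$ be the uncorrupted mean of block $j$, minus $\mu$. For $U\in\mathbb B^\circ$ we have $\mathbb E|\langle Y_j,U\rangle|\le\sigma/\sqrt m$. With independent signs $\epsilon_j$, symmetrization and contraction give
$$
\begin{aligned}
\mathbb E\max_{U\in\mathbb B^\circ}\sum_j|\langle Y_j,U\rangle|
&\le\frac{k\sigma}{\sqrt m}+2\,\mathbb E\Big\|\sum_j\epsilon_jY_j\Big\|\\
&\le\frac{k\sigma}{\sqrt m}+4\,\mathbb E\Big\|\sum_jY_j\Big\|
\le k\Big(\frac\sigma{\sqrt m}+8R_n\Big).
\end{aligned}
$$
The last step uses Jensen's inequality to restore the unused observations, together with $n/m\le2k$.

Define $\Psi=\max_{M\in\mathcal K}\sum_j\min\{|Y_j|_M,r\}$. Lemma B.1 gives $\mathbb E\Psi\le kr/120$. Changing one block changes $\Psi$ by at most $r$. Thus $\Psi\le kr/60$ with probability at least $1-e^{-k/7200}\ge1-\delta$.

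The adversary changes at most $k/120$ blocks. On this event, therefore, every $M\in\mathcal K$ satisfies
$$
\min_{z\in[0,1]^k}\sum_j\big(z_j|Z_j-\mu|_M^2+(1-z_j)r^2\big)
\le r\sum_j\min\{|Z_j-\mu|_M,r\}\le\frac{kr^2}{40}.
$$
The objective is affine in each of $z$ and $M$. By the minimax theorem, one $z$ achieves this bound for all $M$. Take $\mathcal I=\{j:z_j\ge1/2\}$. ∎

**Lemma B.3.** If such a set $\mathcal I$ exists, then Algorithm 1 returns $\hat\mu$ with $\|\hat\mu-\mu\|\le2r$.

*Proof.* In any pass, let $W=\sum_{j\in\mathcal I}w_j$ and $W'=\sum_{j\notin\mathcal I}w_j$. Then $W\ge0.85k$ and $W'\le0.05k$.

*Some recorded value is below $kr^2$.* Consider a pass with $v\ge kr^2$, and let $\bar Z$ be the weighted mean over $\mathcal I$. Since $\sum_jw_j(Z_j-\mu_w)=0$, Cauchy–Schwarz gives
$$
W|\bar Z-\mu_w|_M=\Big|\sum_{j\notin\mathcal I}w_j(Z_j-\mu_w)\Big|_M\le\sqrt{W'v}.
$$
The mean $\bar Z$ minimizes the weighted sum of squares over $\mathcal I$. So (3) yields
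$$
\sum_{j\in\mathcal I}w_j\tau_j=\sum_{j\in\mathcal I}w_j|Z_j-\bar Z|_M^2+W|\bar Z-\mu_w|_M^2\le\frac v{20}+\frac v{17}<\frac v2 .
$$
This pass therefore removes less weight inside $\mathcal I$ than outside it.

While all recorded values are at least $kr^2$, the total weight removed is at most $2\cdot k/20$, and the loop continues. The loop is finite, so some recorded value is below $kr^2$.

*A small value certifies accuracy.* For any recorded pair and any $U\in\mathbb B^\circ$, property (R1) and (3) give
$$
\begin{aligned}
W\langle\mu_w-\mu,U\rangle
&=\sum_{j\in\mathcal I}w_j\langle Z_j-\mu,U\rangle-\sum_{j\in\mathcal I}w_j\langle Z_j-\mu_w,U\rangle\\
&\le\sqrt W\Big(\sqrt{kr^2/20}+\sqrt{2v}\Big).
\end{aligned}
$$
For $v<kr^2$, this implies $\|\mu_w-\mu\|\le2r$. ∎

### B.1 Proof of Theorem 3.1

Apply Lemmas B.2 and B.3 with $r=120K'(\sigma/\sqrt m+8R_n)$, and use $1/m\le2k/n$. If this value of $r$ is zero, the distribution is a point mass, and (3) holds for every $r>0$ on the uncorrupted blocks.

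For the second claim, let $Y$ be the error of the uncorrupted sample mean, and let $U\in\mathbb B^\circ$ attain its norm. Take a centered Gaussian pair $(G,\Gamma)$ with the same second moments as $(Y,U)$. By (O1) and (O2),
$$
R_n=\mathbb E\langle Y,U\rangle=\mathbb E\langle G,\Gamma\rangle\le K\,\mathbb E\|G\|=Kg/\sqrt n.\qquad∎
$$

### B.2 Proof of Theorem 3.2

For a random matrix $\Gamma\sim N(0,M)$, define $\operatorname{row}(M)=\mathbb E\Gamma\Gamma^\top$ and $\operatorname{col}(M)=\mathbb E\Gamma^\top\Gamma$. Both are linear in $M$. Let $p'\in[2,\infty]$ be conjugate to $p$, and set
$$
\mathcal K_p=\{M\succeq0:\ \|\operatorname{row}(M)\|_{p'/2}\le1,\ \|\operatorname{col}(M)\|_{p'/2}\le1\}.
$$
This set is compact and convex. It satisfies (R1) because $\|UU^\top\|_{p'/2}=\|U^\top U\|_{p'/2}=\|U\|_{p'}^2$.

For (R2), write $G=\sum_l\gamma_lW_l$ and $\Gamma=\sum_l\gamma_lV_l$, so that $\mathbb E\langle G,\Gamma\rangle=\sum_l\langle W_l,V_l\rangle$. Split $W_l$ as in (T1). Hölder's inequality for the block rows $[W_1'\ W_2'\ \cdots]$ and $[V_1\ V_2\ \cdots]$ gives
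$$
\sum_l\langle W_l',V_l\rangle\le\Big\|\Big(\sum_lW_l'W_l'^\top\Big)^{1/2}\Big\|_p\,\|\operatorname{row}(M)\|_{p'/2}^{1/2}.
$$
Block columns give the corresponding bound for $W_l''$. Hence $\mathcal K_p$ is a $K_0$-relaxation.

For a sum of norms, let $L=(L_i)_i$. The dual ball is $\{\sum_iL_i^*U_i:\|U_i\|_{p_i'}\le1\text{ for all }i\}$. Define
$$
\mathcal K=\{L^*ML:\ M\succeq0,\ \text{each diagonal block }M_{ii}\in\mathcal K_{p_i}\}.
$$
Property (R1) is immediate. For (R2), use (O3) to write $\Gamma=\sum_iL_i^*\Gamma_i$ with $\operatorname{Cov}\Gamma_i\in\mathcal K_{p_i}$. Then
$$
\mathbb E\langle G,\Gamma\rangle=\sum_i\mathbb E\langle L_iG,\Gamma_i\rangle\le K_0\,\mathbb E\|G\|.
$$
Theorem 3.1 now gives both error bounds.

Each pass of the algorithm maximizes $\operatorname{tr}(QM)$ over the feasible block operators $M$, for some PSD $Q$. Eigendecomposition gives a separation oracle for the feasible set. This set lies in a ball of polynomial radius and contains a ball of inverse-polynomial radius around a multiple of the identity. In particular, the optimum is at least $\operatorname{tr}(Q)$ divided by a polynomial. The ellipsoid method therefore finds a factor-two approximation in polynomial time. ∎

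### B.3 Proof of Theorem 3.3

Let $\mathcal S$ be the set of the $\ell$ powers of two in $[1,d]$, and put $c_s=\varphi(s)/s$. Define
$$
\mathcal K=\Big\{\ell\sum_{s\in\mathcal S}M_s:\ M_s\succeq0,\ \ \operatorname{row}(M_s),\operatorname{col}(M_s)\preceq c_s^2I,\ \ \operatorname{tr}M_s\le sc_s^2\Big\}.
$$
Linear optimization over $\mathcal K$ separates into $\ell$ semidefinite programs. After rescaling by $c_s^2$, each is solved as in Section B.2.

*Property (R1).* Let $U\in\mathbb B^\circ$ have singular values $u_1\ge u_2\ge\cdots$. Pairing $U$ with the partial isometry on its top $s$ singular directions gives $su_s\le\varphi(s)$. Split $U=\sum_{s\in\mathcal S}U_s$, where $U_s$ keeps the singular values with indices in $[s,2s)$. Then $U_s$ has rank at most $s$ and operator norm at most $c_s$. Hence
$$
U\otimes U\preceq\ell\sum_sU_s\otimes U_s\in\mathcal K.
$$

*Property (R2).* For a matrix $V$, put
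$$
h_s(V)=\max\{\|V\|_\infty/c_s,\ \|V\|_2/(c_s\sqrt s)\}.
$$
Its $t$-th singular value is at most $h_s(V)c_s\min\{1,\sqrt{s/t}\}$. Von Neumann's trace inequality and (T4) give, for every $X$,
$$
\langle X,V\rangle\le h_s(V)\|X\|\sum_{t\in\mathcal S}c_s\min\{1,\sqrt{s/t}\}\frac t{\varphi(t)}\le\kappa\ell\,h_s(V)\|X\|.
$$
Indeed, a summand is at most $1$ when $t\le s$, and at most $\kappa$ when $t>s$.

By (O3), write $\Gamma=\sqrt\ell\sum_s\Gamma_s$ with $\Gamma_s\sim N(0,M_s)$. By (T2), $\mathbb Eh_s(\Gamma_s)^2\le C\ell$. Cauchy–Schwarz and (T2) then give $\mathbb E\langle G,\Gamma\rangle\le C\kappa\ell^3\,\mathbb E\|G\|$.

Thus $K\le C\kappa\ell^3$. Since $\kappa\le\sqrt d$, Theorem 3.1 gives overhead $C\kappa\ell^4$. ∎

## Appendix C. Proof of Theorem 4.1

We may assume $\xi<1$. Suppose $\alpha_d<\sqrt\kappa\,d^{-\xi}$ for infinitely many $d$, where $\kappa=\kappa_d$. Since $\alpha_d\ge1$, these $d$ satisfy $\kappa\ge d^{2\xi}$. Fix an integer $a\ge2/\xi$, and let $\beta=1/2-\xi/8$. All limits below are along these $d$, and implied constants may depend on $\xi$.

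**Step 1: restricting the norm.** Let $s\le t$ attain (2). Then $\kappa^2\le t/s\le d$. By maximality, $\varphi(j)/\sqrt j\le\varphi(s)/\sqrt s$ for all $j\le t$.

Put $N=\lfloor(t/s)^{1/a}\rfloor$ and $D=N^a$. Then $N\to\infty$ and $d=N^{O(1)}$, and eventually $t/(2s)\le D\le t/s$.

Embed $X\in\mathbb R^{D\times D}$ in $\mathbb R^{d\times d}$ as the block-diagonal matrix with $s$ copies of $X/\varphi(s)$, padded with zeros. Call the induced norm $\|X\|'$. Rank-one matrices satisfy $\|X\|'=\|X\|_2$, and every $X$ satisfies
$$
\|X\|'\le\frac{\varphi(t)}{\varphi(s)}\|X\|_\infty\le\frac{\sqrt{2D}}\kappa\|X\|_\infty,
\qquad
\|X\|'\le\ell\|X\|_2. \tag{4}
$$
For the last inequality, split the singular values $x_1\ge x_2\ge\cdots$ into dyadic blocks. The block starting at index $j$ contributes at most $x_j\varphi(js)/\varphi(s)\le x_j\sqrt j\le\|X\|_2$.

Let $c$ be the least integer for which $n:=N^c\ge2D^2/\kappa^2$. Since $2\le\kappa^2\le2D$ eventually,
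$$
a\le c\le2a,\qquad D\le n\le2ND^2/\kappa^2. \tag{5}
$$
Pass to a subsequence on which $c$ is constant and $N$ is strictly increasing. Set
$$
q=2a+c,\qquad \delta=\exp\big(-2n/\sqrt{\log n}\big).
$$
This $\delta$ is eventually admissible, because $\log(1/\delta)=o(n)$.

Call a distribution *mild* if it is the law of $\zeta P+G$, where $G$ is a standard Gaussian $D\times D$ matrix, $P$ is fixed with rank at most one, and $\zeta$ is an independent scalar with $\operatorname{Var}(\zeta)\|P\|_2^2\le1$. Its covariance is at most $2I$. By (4) and (T2),
$$
\sigma\le\sqrt2\,\ell,\qquad
\max\{R_n,\ g/\sqrt n\}\le\frac{2\sqrt2D/\kappa+1}{\sqrt n}\le3 .
$$
Thus, on $n$ embedded samples from any mild distribution, the assumed estimator has error at most
$$
\vartheta:=8\ell\sqrt\kappa\,d^{-\xi}
$$
with probability at least $1-\delta$.

**Step 2: from a hypergraph to Gaussian matrices.** Take an instance of Assumption 2.2 on $qN$ vertices, and divide the vertices into $q$ fixed parts of size $N$. The $q$-sets with one vertex in each part index a binary tensor. Under $H_1$, with probability $1-o(1)$, each part contains $\Theta(N^\beta)$ clique vertices. We condition on any such clique.

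Let $\theta=1/\log N$, and let $\psi_u$ be the density of $N(u,1)$. Independently replace each 1 by a draw from $\psi_\theta$. Replace each 0 by a draw from the density proportional to $(2\psi_0-\psi_\theta)_+$. Rejection sampling from $\psi_0$ produces the latter with success probability at least $1/2$ per trial, so $N$ trials suffice.

The function $2\psi_0-\psi_\theta$ is negative only to the right of $(\log2)/\theta$. Its negative part therefore has mass $N^{-\omega(1)}$. Hence a fair bit is mapped to within $N^{-\omega(1)}$ of $N(0,1)$ in total variation.

Use $a$ tensor modes as rows, $a$ as columns, and the remaining $c$ as a matrix index. Up to total variation $o(1)$, we obtain
$$
Y_l=z_lP+G_l,\qquad l=1,\dots,n,
$$
with independent standard Gaussian $D\times D$ matrices $G_l$. Under $H_0$, $P=0$. Under $H_1$, $P$ has rank one with $\|P\|_2=\Theta(\theta D^\beta)$, and $z\in\{0,1\}^n$ has $S=\Theta(n^\beta)$ ones.

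**Step 3: a sparse rotation.** Put
$$
\rho=\frac{n^{-\beta}}{\log^2n},\qquad \Lambda=\sqrt{\rho n}\,\log n=n^{(1-\beta)/2}.
$$
Draw an $n\times n$ matrix $B$ with i.i.d. Bernoulli$(\rho)$ entries, and let $A=(B-\mathbb EB)/\Lambda$. By (T3), $\|A\|_\infty\le1$ with probability $1-o(1)$. If this fails, the test answers arbitrarily. Otherwise, using fresh standard Gaussian matrices $G_l'$, form
$$
X_i=\sum_lA_{il}Y_l+\sum_l\big[(I-AA^\top)^{1/2}\big]_{il}\,G_l' .
$$

Conditionally on $B$, the noise in $(X_i)_i$ is again standard Gaussian. Also, the numbers $b_i=(Bz)_i$ are i.i.d. Binomial$(S,\rho)$. Up to total variation $o(1)$, therefore,
$$
X_i=\frac{b_i-\rho S}{\Lambda}\,P+G_i'',\qquad i=1,\dots,n, \tag{6}
$$
with all $b_i$ and standard Gaussian matrices $G_i''$ independent.

The test runs the estimator on the embedded $X_i$ and declares $H_1$ if $\|\hat\mu\|>\vartheta$. It runs in time polynomial in $N$, with $d,s,t$ as advice. Under $H_0$, the law (6) is mild with mean zero, so the test errs with probability $o(1)$.

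**Step 4: a change of measure under $H_1$.** Let $\mathbb Q$ be the joint law in (6). Define $\mathbb Q'$ by the same formula, with the same offset $\rho S$, but with $b_i\sim\operatorname{Binomial}(S,\rho/n)$.

Under $\mathbb Q'$, the observations are i.i.d. from a mild distribution. Indeed, $\rho S=o(1)$, $\|P\|_2^2=O(D)$ and $D\le n$, so
$$
\frac{\rho S}{n\Lambda^2}\|P\|_2^2=o(1).
$$
Their mean is $\mu'=-(1-1/n)\rho SP/\Lambda$. It has rank one, so
$$
\|\mu'\|'=\Theta\!\left(\frac{D^\beta n^{-(1-\beta)/2}}{\log^3N}\right).
$$
By (5), together with $D\le d$ and $N\le d^{1/a}$,
$$
D^\beta n^{-(1-\beta)/2}\ge\frac{\kappa^{1-\beta}D^{2\beta-1}}{\sqrt{2N}}\ge\frac{\sqrt\kappa\,d^{-\xi/2}}{\sqrt2}.
$$
Hence $\|\mu'\|'>2\vartheta$ eventually.

Let $F$ be the event that $\hat\mu$ is farther than $\vartheta$ from the embedded $\mu'$. Step 1 gives $\mathbb Q'(F)\le\delta$. The two laws differ only in the distribution of the $b_i$, and
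$$
\frac{d\mathbb Q}{d\mathbb Q'}=\prod_i n^{b_i}\Big(\frac{1-\rho}{1-\rho/n}\Big)^{S-b_i}\le n^{\sum_ib_i}.
$$

Under $\mathbb Q$, the sum $\sum_ib_i$ has mean $O(n/\log^2n)$. By Markov's inequality, it is at most $n/\log^{3/2}n$ with probability $1-o(1)$. Therefore
$$
\mathbb Q(F)\le o(1)+e^{n/\sqrt{\log n}}\,\delta=o(1).
$$

Outside $F$, we have $\|\hat\mu\|\ge\|\mu'\|'-\vartheta>\vartheta$, so the test declares $H_1$. Both error probabilities tend to zero along an infinite sequence, which contradicts Assumption 2.2. ∎
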